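# Learning Mealy machines with one timer under a rate limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for Mealy machines with a single timer (MM1Ts) assume that the tester can send inputs arbitrarily fast. We ask what can be learned when all inputs must pass a known rate limit, such as a minimum gap or a leaky bucket. Some behavior is then hidden, and some shows only in exponentially long experiments. Given a bound on the timer values, we learn a smallest MM1T that agrees with the target on all permitted experiments. The running time is polynomial in the size of that machine, the length of the counterexamples and the binary length of the constants. Equivalence and minimization under a rate limit also take polynomial time. In contrast, on two independent links with input-dependent gaps, equivalence is PSPACE-complete, and polynomial-time learning is impossible if NC¹ contains pseudorandom functions.

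## 1. Introduction

Model learning builds a state machine for a black box by running experiments on it [1]. For systems that retransmit or time out, Vaandrager, Ebrahimi and Bloem [2] proposed Mealy machines with a single timer (MM1Ts). They learn these by placing an adaptor in front of an ordinary Mealy machine learner. The adaptor rests on an assumption that is easy to overlook: to reach a state before the timer expires, it sends inputs with no delay between them.

A real tester cannot do this. Frames occupy the medium, a test harness needs time to build each message, and many services throttle their clients. When these delays are comparable to the timer values, some input sequences cannot be completed before the timeout. What can such a tester learn about an MM1T, and at what cost?

To our knowledge, this question has not been studied. Later algorithms for machines with timers [3,4] and for timed automata [5–7] place no lower bound on the spacing of inputs. Dengler et al. [8] learn Mealy machines whose transitions take random time, but their delays do not make any input sequence impossible.

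Two obvious repairs fail. We could answer impossible queries with a special output and learn the resulting Mealy machine. But a state that ignores inputs until a timer of value $\Delta$ expires then turns into about $\Delta/g$ states, where $g$ is the gap between inputs. Alternatively, we could answer "don't care". Minimizing incompletely specified machines is NP-hard [9], however, and general learners for that setting rely on constraint solvers [10,11]. The recent algorithm of Laumen et al. [11] comes with an exponential bound on its queries.

The closest tractable case is that of cover automata, which need only be correct on words up to a given length. They can be minimized [12] and learned [13] in polynomial time. There the tester has a budget that only shrinks. Under a rate limit the budget is replenished at a pace set by the unknown machine, and it can grow along cycles. The best way to reach a state may therefore be exponentially long.

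In this paper, we model the rate limit as a leaky bucket with input-dependent costs, and we resolve races in favor of the timeout. We prove the following.

- A learner who knows the rate limit and a bound on the timer values can find a smallest MM1T that agrees with the target on all permitted experiments. It needs at most $kn^2+1$ equivalence queries, for $k$ actions and $n$ states. Its running time is polynomial in $k$, $n$, the counterexample length and the binary length of the constants (Theorem 2).
- Equivalence and minimization under a rate limit take polynomial time (Theorem 3). So does computing the critical gap beyond which two machines look the same (Corollary 1).
- With two independent links and input-dependent gaps, equivalence is PSPACE-complete and minimization is PSPACE-hard (Theorem 4). Polynomial-time learning is impossible if NC¹ contains pseudorandom functions (Theorem 5).

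Our learner uses apartness as in $L^\#$ [14] and the binary search of Rivest and Schapire [15]. The idea of representing a state by an access sequence that leaves the most room for continuations comes from cover automata. It also appears in [11], and in the work of Larrauri and Bloem on testing under input restrictions [16]. The main new step is a counterexample analysis that improves access sequences only on demand. Every counterexample then makes progress that is independent of the numerical constants.

## 2. Mealy machines with a single timer and a slow tester

We recall the model of [2], writing the effect on the timer explicitly on every transition.

**Definition 1.** An *MM1T* $\mathcal M$ has a finite set $I$ of *actions*, a set of outputs, a finite set of states $Q=Q_{off}\uplus Q_{on}$, and an initial state $q_0\in Q_{off}$. One action is $\mathsf{timeout}$, and the others are *inputs*. For each state $q$ and action $a$, except $\mathsf{timeout}$ in $Q_{off}$, there is exactly one transition $q\xrightarrow{(a,o,\mu)}q'$. Here $o$ is an output, and the *update* $\mu$ is one of:

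- a positive integer, in which case $q'\in Q_{on}$;
- $\mathsf{keep}$, in which case $q,q'\in Q_{on}$ and $a$ is an input;
- $\mathsf{off}$, in which case $q'\in Q_{off}$.

We call $(a,o,\mu)$ a *step* and a sequence of steps a *trace*. The *status* of a state says whether its timer is on or off. The output $\mathit{void}$ stands for silence, and as in [2] timeouts are never silent. All numbers are written in binary.

*Timed semantics.* An *experiment* is a sequence of inputs, preceded, separated and followed by nonnegative delays. An integer update sets the timer to that value, $\mathsf{keep}$ leaves it running, and $\mathsf{off}$ stops it. A running timer decreases at rate 1 and triggers the timeout transition when it reaches 0. If an input arrives at that very moment, the timeout goes first, as in the translation in [2, Appendix A]. Each experiment thus has a unique *outcome*: the list of events that occur, each with its time, action and output. Updates are not part of the outcome.

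**Definition 2.** A *rate limit* $R=(B,c)$ consists of a rational $B\ge0$ and a rational *cost* $c(i)\ge 0$ for each input $i$. We put $c(\mathsf{timeout})=0$. The *backlog* $b$ starts at 0, decreases at rate 1 while positive, and increases by $c(i)$ when $i$ is sent. An experiment is *admissible* if $b\le B$ just before each input. We write $\mathcal M\approx_R\mathcal N$ if $\mathcal M$ and $\mathcal N$ have the same outcome on every admissible experiment.

If $B=0$ and all inputs cost $g$, then inputs must be at least $g$ apart, and we speak of *gap $g$*. A positive $B$ allows bursts. Zero costs give the unrestricted tester of [2].

**Example 1.** A watchdog has states $\mathit{idle}$ (initial, timer off), $\mathit{wait}$ and $\mathit{fed}$, and the following transitions.

| State | On input $\mathit{beat}$ | On $\mathsf{timeout}$ |
|---|---|---|
| $\mathit{idle}$ | $\mathit{void}$, set 1, go to $\mathit{wait}$ | – |
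| $\mathit{wait}$ | $\mathit{void}$, keep, go to $\mathit{fed}$ | $\mathit{dead}$, off, go to $\mathit{idle}$ |
| $\mathit{fed}$ | $\mathit{alarm}$, keep, stay | $\mathit{tick}$, set 1, go to $\mathit{wait}$ |

Once started, it expects one beat per unit interval and raises an alarm at a second one. With gap $g\geq1$ the alarm cannot occur. With gap $1-\eta$, for $0<\eta<1$, the tester can send each beat $\eta$ earlier in its interval than the previous one, until two fit in the same interval. An alarm in the $j$-th interval needs $j+1$ beats after the starting one, so $(j+1)(1-\eta)<j$, that is, $j+1>1/\eta$. Thus two machines with three states can be distinguishable only by experiments of length exponential in the size of $R$.

*Untimed semantics.* Whether a trace can be realized depends on a single number, which we call the *slack*. It measures by how much the tester can beat the next timeout, and it is $\infty$ when the timer is off. An input is *enabled* at slack $s$ if $s>0$, and $\mathsf{timeout}$ is enabled if $s<\infty$. A step $x=(a,o,\mu)$ changes the slack to

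$$
f_x(s)=\begin{cases}
\infty & \text{if } \mu=\mathsf{off},\\
s-c(a) & \text{if } \mu=\mathsf{keep},\\
\min(s,B)+\mu-c(a) & \text{if } \mu \text{ is an integer.}
\end{cases}
$$

A trace is *feasible from $s$* if, starting with slack $s$, each of its actions is enabled when it occurs. For $u$ feasible from $\infty$, we write $s(u)$ for the final slack.

Let $\mathrm{Tr}(q,s)$ be the set of traces that label a path from $q$ and are feasible from $s$. We only use this notation when $s=\infty$ iff $q\in Q_{off}$, a property that transitions preserve. We put $\mathrm{Tr}(\mathcal M)=\mathrm{Tr}(q_0,\infty)$.

We write $s\preceq s'$ if $s\le s'<\infty$ or $s=s'=\infty$. Two traces *conflict* if, after a common prefix, they continue with different steps for the same action.

**Lemma 1.**

1. *If $s\preceq s'$ and $\pi$ is feasible from $s$, then $\pi$ is feasible from $s'$, and the final slacks are again related by $\preceq$.*
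2. *If $\pi$ is feasible from $s$, then $\mathrm{Tr}(q,s)$ contains either $\pi$ or a trace of length at most $|\pi|$ that conflicts with $\pi$, but not both.*

**Proof.** Each $f_x$ preserves $\preceq$, and an action enabled at $s$ is enabled at $s'$. This gives (1). For (2), follow $\pi$ from $q$ until a step differs. Every enabled action has exactly one transition, and being enabled does not depend on the output or the update. □

The next two lemmas connect slack to experiments. In their proofs, $t$ is the timer value ($\infty$ if off), and $\sigma=t-b+B$ is the *real slack*.

**Lemma 2.** *The trace that $\mathcal M$ follows in an admissible experiment belongs to $\mathrm{Tr}(\mathcal M)$.*

**Proof.** We show by induction that the trace $u$ followed so far is feasible and that $\sigma\le s(u)$. Between events, $\sigma$ does not increase. Just before an input we have $t>0$ and $b\le B$, so $s(u)\ge\sigma>0$. Just before a timeout the timer is on, so $s(u)<\infty$. In both cases the action is enabled.

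A $\mathsf{keep}$ step lowers both $\sigma$ and $s(u)$ by $c(a)$, and an $\mathsf{off}$ step makes both infinite. An integer update $\mu$ changes $\sigma$ to $(B-b)+\mu-c(a)$. Here $B-b\le\min(\sigma,B)$, since $t,b\ge0$. □

**Lemma 3.** *Let $u$ be feasible from $\infty$, let $a$ be enabled at $s(u)$, and let $\Delta$ be a positive integer. In polynomial time we can construct an admissible experiment with the following property. For every $\mathcal M$ with $u\in\mathrm{Tr}(\mathcal M)$ and timer values at most $\Delta$, the first $|u|+2$ events of the outcome determine the step of $\mathcal M$ for $a$ after $u$.*

**Proof.** Let $D$ be a common denominator of $B$ and the costs, so that all finite slacks are multiples of $1/D$. Put $\theta=1/(2D(|u|+1))$. We schedule the actions of $u$, followed by $a$, as follows.

- For a timeout, wait until it occurs.
- For an input while the timer is off, wait until $b=0$.
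- Send an input of $u$ with update $\mathsf{keep}$ as soon as $b\le B$.
- Send any other input, including $a$, when $t=\theta$.

At the end, wait for $\Delta$ time units. The schedule can be computed from $u$, since the updates in $u$ determine the timer.

Let $u_j$ be the prefix of $u$ of length $j$. We claim that if the timer is on just after $u_j$, then
$$t\ge \tfrac1{2D}\qquad\text{and}\qquad\sigma\ge s(u_j)-j\theta .$$

Suppose the claim holds for $j$, the timer is on, and the next action is an input. Then $s(u_j)\ge 1/D$, so $\sigma\ge 1/(2D)$. At the first moment with $b\le B$, the real slack is unchanged and the timer reads $\min(t,\sigma)\ge 1/(2D)\ge\theta$. Hence the scheduled input is admissible and precedes the timeout, and a $\mathsf{keep}$ step preserves the claim.

At a step with an integer update $\mu$, the value of $B-b$ is $B$ if the timer was off. Otherwise it is $\min(\sigma,B)$ for a timeout and $\min(\sigma-\theta,B)$ for an input. The new real slack is thus at least $s(u_{j+1})-(j+1)\theta$, and the timer reads $\mu\geq1$. This proves the claim.

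The output for $a$ is part of the outcome. The next timeout follows after $\theta<1$ if the update is $\mathsf{keep}$, and after $\mu$ if it is an integer $\mu$. There is none if the update is $\mathsf{off}$. □

We call this experiment a *probe*. The use of a fractional delay to recognize the update is taken from [2].

**Theorem 1.** *$\mathcal M\approx_R\mathcal N$ iff $\mathrm{Tr}(\mathcal M)=\mathrm{Tr}(\mathcal N)$. Moreover, if an admissible experiment has different outcomes on $\mathcal M$ and $\mathcal N$, then the trace that $\mathcal M$ follows in it lies in $\mathrm{Tr}(\mathcal M)\setminus\mathrm{Tr}(\mathcal N)$.*

**Proof.** Let $u$ be the trace that $\mathcal M$ follows in an admissible experiment. By Lemma 2, $u\in\mathrm{Tr}(\mathcal M)$. If also $u\in\mathrm{Tr}(\mathcal N)$, then by induction on the events both machines have the same timer value throughout and take the same steps. So the outcomes agree.

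Conversely, let $ux$ be a shortest trace that lies in only one of the two sets. Then $u$ lies in both, and the machines have different steps for the action of $x$. A probe distinguishes them. □

For $u\in\mathrm{Tr}(\mathcal M)$, let $\mathrm{Res}(u)=\{\pi\mid u\pi\in\mathrm{Tr}(\mathcal M)\}$. We call $u$ and $v$ *apart* if they end with different status, or if $\mathrm{Res}(u)$ and $\mathrm{Res}(v)$ contain conflicting traces. By Theorem 1, traces that are apart lead to different states in every $\mathcal N\approx_R\mathcal M$.

## 3. Learning MM1Ts under a rate limit

### 3.1. A MAT framework with admissible queries

We restrict the minimally adequate teacher (MAT) of [1,2] to admissible experiments. The learner knows $I$, $R$ and a bound $\Delta$ on the timer values of the target $\mathcal M$.

- In a *timed membership query*, the learner supplies an admissible experiment and receives its outcome. It may stop reading the outcome at any point.
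- In a *timed equivalence query*, the learner supplies an MM1T $\mathcal H$. The teacher confirms $\mathcal H\approx_R\mathcal M$, or returns the outcome on $\mathcal M$ of an admissible experiment on which $\mathcal H$ differs.

Let $k=|I|$, and let $n$ be the least number of states of an MM1T $\mathcal N\approx_R\mathcal M$. Let $m\ge2$ bound the number of events in a counterexample.

Suppose $u\in\mathrm{Tr}(\mathcal M)$ and $\pi$ is feasible from $s(u)$. With at most $|\pi|$ probes, the learner can *check $\pi$ after $u$*. This either confirms $\pi\in\mathrm{Res}(u)$ or finds a conflicting trace in $\mathrm{Res}(u)$ of length at most $|\pi|$.

Likewise, at most $m$ probes recover the trace that $\mathcal M$ follows in a counterexample. By Theorem 1, that trace lies in $\mathrm{Tr}(\mathcal M)$ and labels no path from the initial state of $\mathcal H$.

### 3.2. Building hypotheses

The learner maintains a set $P$ of states. Each $p\in P$ has an *access trace* $u_p$ and a finite set $T_p$ of traces, its *evidence*. The status of $p$ is the status after $u_p$. Access traces may be replaced, but the status never changes and evidence only grows. Initially $P=\{p_0\}$, with the empty access trace $\epsilon$ and no evidence. We maintain two invariants.

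- **(I1)** $u_p\in\mathrm{Tr}(\mathcal M)$ and $T_p\subseteq\mathrm{Res}(u_p)$ for all $p$, and $u_{p_0}=\epsilon$.
- **(I2)** If $p\neq p'$ have the same status, then $T_p$ and $T_{p'}$ contain conflicting traces.

The access traces are therefore pairwise apart, and $|P|\le n$.

A pair $(p,a)$ is *known* if some trace in $T_p$ starts with action $a$. By (I1), all such traces start with the same step $x$, and we put $T_{p,a}=\{\pi\mid x\pi\in T_p\}$. A state $p'$ is a *candidate* for $(p,a)$ if it has the status that holds after $x$, and no trace in $T_{p'}$ conflicts with a trace in $T_{p,a}$. A state that stops being a candidate never becomes one again.

While some known pair $(p,a)$ has no candidate, the learner adds a state with access trace $u_px$. For each existing state of the same status, it puts one trace of $T_{p,a}$ that conflicts with the evidence of that state into the new evidence. This preserves both invariants. The new state is a candidate for $(p,a)$, since its evidence and $T_{p,a}$ both lie in $\mathrm{Res}(u_px)$.

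The hypothesis $\mathcal H$ has states $P$ and initial state $p_0$. Each known pair gives a *known transition*, labeled by its step, to an arbitrary candidate. Every other required transition goes to $p_0$, with update $\mathsf{off}$ and a fixed output other than $\mathit{void}$. The statuses match, so $\mathcal H$ is an MM1T.

### 3.3. Processing counterexamples

The usual analysis replaces a prefix of the counterexample by the access trace of the state it reaches. Here the result may be infeasible, because the access trace may have too little slack. Nor can we afford to optimize all access traces in advance, as Example 1 shows. Instead, we walk along the counterexample and at each position keep the better of two available traces.

**Lemma 4.** *Given a counterexample, the learner can update its data, preserving (I1) and (I2), so that either an unknown pair becomes known, or the target of a known transition of $\mathcal H$ stops being a candidate for that transition.*

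**Proof.** Recover the trace of the counterexample. Let $x_1\cdots x_r$ be its shortest prefix that does not label a path of known transitions from $p_0$. Let $p_0,\dots,p_{r-1}$ be the states on the path labeled $x_1\cdots x_{r-1}$, and let $a_j$ be the action of $x_j$. Put $v_0=\epsilon$, and for $1\le j<r$ define

$$
w_j=\begin{cases}v_{j-1}&\text{if }p_j=p_{j-1},\\ u_{p_j}&\text{otherwise,}\end{cases}
\qquad
v_j=\begin{cases}v_{j-1}x_j&\text{if }s(v_{j-1}x_j)>s(w_j),\\ w_j&\text{otherwise.}\end{cases}
$$

Both options for $v_j$ end with the status of $p_j$. By induction and Lemma 1(1), $v_j$ is feasible from $\infty$, and
$$s(x_1\cdots x_j)\preceq s(v_j),\qquad s(u_{p_j})\preceq s(v_j).\tag{1}$$
Also $v_j=\epsilon$ whenever $p_j$ is the initial state, since no slack exceeds $s(\epsilon)=\infty$.

We do not yet know whether $v_j\in\mathrm{Tr}(\mathcal M)$. Call index $j$ *good* if
$$v_jx_{j+1}\cdots x_r\in\mathrm{Tr}(\mathcal M)\qquad\text{and}\qquad T_{p_j}\subseteq\mathrm{Res}(v_j).$$
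By (1), all traces involved are feasible. Moreover, $v_j$ consists of an access trace followed by at most $j$ steps. So we can decide whether $j$ is good with one check of length at most $r$ and one check for each trace in $T_{p_j}$. If $j$ is good, the assignment $u_{p_j}:=v_j$ preserves the invariants. Index 0 is good.

Suppose that $r-1$ is good. Then $(p_{r-1},a_r)$ is unknown. Otherwise its step and $x_r$ would both lie in $\mathrm{Res}(v_{r-1})$ and hence be equal, contradicting the choice of $r$. We set $u_{p_{r-1}}:=v_{r-1}$ and add $x_r$ to $T_{p_{r-1}}$, which makes the pair known.

Otherwise, binary search finds $j$ such that $j-1$ is good and $j$ is not. Write $p=p_{j-1}$, $p'=p_j$ and $\pi=x_{j+1}\cdots x_r$, and set $u_p:=v_{j-1}$. After this assignment $x_j\pi\in\mathrm{Res}(u_p)$. Also $w_j=u_{p'}$, whether or not $p'=p$. There are two cases.

1. If $v_j=u_{p'}$, then $T_{p'}\subseteq\mathrm{Res}(v_j)$ by (I1). As $j$ is not good, $\pi\notin\mathrm{Res}(u_{p'})$. A check yields $\pi'\in\mathrm{Res}(u_{p'})$ that conflicts with $\pi$. We add $x_j\pi$ to $T_p$ and $\pi'$ to $T_{p'}$.
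2. If $v_j=u_px_j$, then $\pi\in\mathrm{Res}(v_j)$. As $j$ is not good, some $\xi\in T_{p'}$ lies outside $\mathrm{Res}(v_j)$. A check yields $\xi'\in\mathrm{Res}(v_j)$ that conflicts with $\xi$. We add $x_j\xi'$ to $T_p$.

In both cases the invariants hold, and $p'$ is no longer a candidate for $(p,a_j)$. □

**Theorem 2.** *A deterministic learner who knows $I$, $R$ and $\Delta$ can find an MM1T $\mathcal H\approx_R\mathcal M$ with exactly $n$ states, using at most $kn^2+1$ timed equivalence queries and*
$$O\big(k^2n^3(m+kn^2)\log m\big)$$
*timed membership queries. Its running time is polynomial in $k$, $n$, $m$ and the binary lengths of $R$ and $\Delta$.*

**Proof.** The learner builds a hypothesis, submits it, applies Lemma 4 to the counterexample, and repeats.

Whenever a hypothesis is built, $|P|\le n$ and each known pair has a candidate. So Lemma 4 makes a given pair known at most once, and removes a candidate from it at most $n-1$ times. There are at most $kn$ pairs, hence at most $kn^2$ counterexamples. The last hypothesis is correct and has at most $n$ states, so it has exactly $n$.

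A set $T_p$ starts with fewer than $n$ traces. It gains at most $kn$ traces on account of the pairs $(p,a)$, and at most $kn$ when $p$ is removed as a candidate. Thus $|T_p|\le3kn$.

A trace added by Lemma 4 has length at most $m$, or is at most one step longer than an existing trace. So evidence traces have length at most $m+kn^2$. Each counterexample requires $O(\log m)$ indices to be examined, at a cost of at most $m+3kn(m+kn^2)$ probes each. This gives the query bound.

The longest access trace grows by at most $m$ per counterexample and by at most one per new state. Hence all traces have polynomial length, and all probes can be built in polynomial time. □

*Query complexity.* The rate limit and the timer values enter the query bounds only through $n$ and $m$, and the number of equivalence queries does not depend on $m$. The teacher may have to give long counterexamples, as in Example 1, but the learner never has to search for long experiments itself. For a tester with no rate limit, the bound $O(kmn^2+mn\log m)$ of [2] remains better.

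## 4. Equivalence checking and minimization

When the machines are given, we can avoid long traces altogether. Consider a graph with $V$ vertices and $E$ edges, whose vertices have a status and whose edges are labeled by steps as in Definition 1. Fix a start vertex and a rational or infinite start slack that matches its status.

Let $e(q)$ be the largest final slack of a feasible path to $q$, or $-\infty$ if there is none. The maximum exists because the finite slacks are bounded above and have a common denominator. Computing it is a variant of the energy problem with a weak upper bound of Bouyer et al. [17]. We give a proof that fits our guards and updates.

**Lemma 5.** *All values $e(q)$ can be computed with $O(V^2(V+E))$ additions and comparisons.*

**Proof.** We maintain estimates $h(q)\le e(q)$, initially the start slack at the start vertex and $-\infty$ elsewhere. In a *round*, every edge $q\xrightarrow{x}q'$ with $h(q)>-\infty$ whose action is enabled at $h(q)$ offers the value $f_x(h(q))$ to $q'$. Then each vertex takes the maximum of its estimate and its offers. By Lemma 1(1), rounds preserve $h\le e$. If a round changes nothing, induction on paths gives $h=e$.

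Give each vertex three *flags*: $h(q)>-\infty$, $h(q)>0$ and $h(q)\ge B$. Each is raised at most once. Suppose that $V+1$ consecutive rounds all change $h$ without raising a flag. We show how to raise one directly, which bounds the number of rounds by $(3V+1)(V+1)$.

Let $h_j$ be the estimates after the $j$-th of these rounds. Only finite estimates change during these rounds. As the flags are fixed, each edge offers nothing throughout, offers a constant throughout, or is *additive*. The additive edges are $\mathsf{keep}$ edges, of weight $-c(a)$, and edges with an integer update and source estimate below $B$, of weight $\mu-c(a)$.

An improvement in round $j\geq2$ must come through an additive edge whose source improved in round $j-1$. Tracing back, we get a path $q_1,\dots,q_{V+1}$ of additive edges, where $q_j$ improved in round $j$ and the slack along the path is $h_j(q_j)$. Some vertex repeats, say $q_i=q_l$ with $i<l$, and then $h_l(q_l)>h_i(q_i)$. So this cycle is feasible from $z=h_i(q_i)$ and has positive weight. In particular, it contains an integer update.

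Let $y<B$ be the largest slack at the source of an integer update on the cycle, and let $q^*$ be that source. Start the cycle with any slack in $[z,\,z+B-y]$. It remains feasible, and the minimum with $B$ never cuts off anything, so the cycle strictly increases the slack. Since $e(q_i)\geq z$ is maximal, it follows that $e(q_i)>z+B-y$. Following the cycle to $q^*$ gives $e(q^*)\ge B$. We set $h(q^*):=B$, which raises a flag. □

**Theorem 3.** *Given $R$ and MM1Ts $\mathcal M$ and $\mathcal N$, we can decide $\mathcal M\approx_R\mathcal N$ in polynomial time. We can also compute, in polynomial time, an MM1T $\mathcal M'\approx_R\mathcal M$ with the least number of states. This number equals the largest number of pairwise apart traces of $\mathcal M$.*

**Proof.** We first decide $\mathrm{Tr}(p,s)=\mathrm{Tr}(q,s)$ for states $p,q$ of equal status. Form the graph of pairs of states of equal status, with an edge for each step that both components take. Apply Lemma 5 from $(p,q)$ with slack $s$. The two sets differ iff, at some pair with $e>-\infty$, the components have different steps for an action enabled at $e$. By Theorem 1, this decides $\approx_R$.

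To minimize, compute $e$ in $\mathcal M$ from $(q_0,\infty)$ and discard the states with $e=-\infty$. Process the others by nonincreasing $e$, starting with $q_0$. Suppose that, when we come to $q$, some previously retained state $p$ of the same status satisfies
$$\mathrm{Tr}(p,e(q))=\mathrm{Tr}(q,e(q)).$$
Then put $\mathrm{rep}(q)=p$. If there is no such state, retain $q$ and put $\mathrm{rep}(q)=q$.

The states of $\mathcal M'$ are the retained states. Each transition $p\xrightarrow{x}p'$ of $\mathcal M$ from a retained state whose action is enabled at $e(p)$ becomes $p\xrightarrow{x}\mathrm{rep}(p')$. All other required transitions go to $q_0$ with update $\mathsf{off}$.

We claim that $\mathrm{Tr}_{\mathcal M'}(\mathrm{rep}(q),s)=\mathrm{Tr}_{\mathcal M}(q,s)$ for all $q$ and $s\preceq e(q)$, and use induction on the length of traces. Let $p=\mathrm{rep}(q)$. Restricting to traces feasible from $s$ gives $\mathrm{Tr}_{\mathcal M}(q,s)=\mathrm{Tr}_{\mathcal M}(p,s)$. As $s\preceq e(p)$, an action enabled at $s$ has the same step $x$ from $p$ in both machines. This step leads to some $p'$ in $\mathcal M$ and to $\mathrm{rep}(p')$ in $\mathcal M'$. Since $f_x(s)\preceq e(p')$, the induction hypothesis applies. Taking $q=q_0$ gives $\mathcal M'\approx_R\mathcal M$.

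Finally, choose for each retained $p$ a trace to $p$ with slack $e(p)$. If $p$ was retained before $q$ and they have the same status, then $\mathrm{Tr}(p,e(q))\neq\mathrm{Tr}(q,e(q))$. By Lemma 1(2) these sets contain conflicting traces, and $e(q)\preceq e(p)$. So the chosen traces are pairwise apart, and no equivalent machine is smaller. □

We can now also say how fast a tester has to be.

**Corollary 1.** *The supremum of the gaps at which two given MM1Ts can be distinguished is rational or infinite, and can be computed in polynomial time. The same holds for the supremum of the gaps at which a given MM1T needs at least a given number of states. (The supremum of the empty set is taken to be 0.)*

**Proof.** Both properties persist when the gap $g$ decreases. The algorithms of Theorem 3 branch only on comparisons of numbers $\alpha+\beta g$, with integers $\alpha,\beta$ of polynomial length. We can thus use parametric search [18].

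Run the algorithm with $g$ as a symbol, maintaining an open interval, initially $(0,\infty)$, whose closure contains the supremum. Whenever a comparison changes sign inside the interval, run the algorithm numerically at that point and shrink the interval accordingly. At the end, the answer is constant on the interval. The supremum is its right endpoint if the property holds there, and its left endpoint otherwise. □

## 5. From one link to two

Suppose now that the inputs are divided over two *links*, each with its own backlog and with $B=0$. After input $i$, the link of $i$ is unavailable for $c(i)$ time units, while the other link is unaffected. We show that the two backlogs can store a counter, using the familiar device of keeping a value together with its complement.

A *counter graph* $G$ has an initial vertex and a bound $W$. Each edge carries a letter and an output, and edges leaving the same vertex have different letters. Each letter $\gamma$ has an integer weight $\omega(\gamma)$ with $|\omega(\gamma)|<W$. For a path from the initial vertex, $C_j$ denotes the total weight of its first $j$ edges.

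The MM1T $\mathcal M_G$ has the following inputs.

| Input | Link | Cost |
|---|---|---|
| $X_\gamma$ | 1 | $2+\omega(\gamma)/W$ |
| $Y_\gamma$ | 2 | $2-\omega(\gamma)/W$ |
| $\mathit{start}$ | 2 | $2-1/W$ |

From the initial state, $\mathit{start}$ sets the timer to 1 and leads to the initial vertex of $G$. An edge from $v$ to $v'$ with letter $\gamma$ and output $o$ becomes a path through three new states:

$$
v\xrightarrow{(X_\gamma,\,\mathit{void},\,\mathsf{keep})}\cdot\xrightarrow{(\mathsf{timeout},\,\mathit{tick},\,1)}\cdot\xrightarrow{(Y_\gamma,\,o,\,\mathsf{keep})}\cdot\xrightarrow{(\mathsf{timeout},\,\mathit{tick},\,1)}v'.
$$

All other transitions output $\mathit{stop}$ and lead to a sink in which the timer is off.

**Lemma 6.** *An admissible experiment can drive $\mathcal M_G$ along a path with letters $\gamma_1,\dots,\gamma_r$, up to and including the last $Y$-input, iff $0\le C_j<W$ for all $j<r$.*

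**Proof.** Let $\mathit{start}$ occur at time 0. The $j$-th edge needs its $X$-input at time $2j-2+\alpha_j$ and its $Y$-input at time $2j-1+\beta_j$, with $\alpha_j,\beta_j\in[0,1)$. Admissibility says precisely that

$$\beta_1\ge \frac{W-1}{W},\qquad \alpha_{j+1}\ge\alpha_j+\frac{\omega(\gamma_j)}W,\qquad \beta_{j+1}\ge\beta_j-\frac{\omega(\gamma_j)}W .$$

These inequalities imply $\alpha_j\ge C_{j-1}/W$ and $\beta_j\ge(W-1-C_{j-1})/W$. As $\alpha_j,\beta_j<1$, we get $0\le C_{j-1}<W$. Conversely, if these bounds hold, then choosing $\alpha_j$ and $\beta_j$ equal to their lower bounds gives an admissible experiment. □

**Theorem 4.** *With two links, whose costs are part of the instance, equivalence of MM1Ts is PSPACE-complete. Deciding whether an MM1T has an equivalent one with fewer than $K$ states is PSPACE-hard. Both lower bounds hold even if all timer values are 1.*

**Proof.** Fearnley and Jurdziński [19] proved that reachability in bounded one-counter automata is PSPACE-complete. Their tests on the counter can be replaced by additions and subtractions. So it is PSPACE-hard to decide whether a counter graph has a path to a given target vertex with all $C_j$ in $[0,W-1]$.

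Let $G_0$ extend such a graph by an edge from the target to a new vertex $v^*$, with a new letter $\gamma$ of weight 0. Let $K$ exceed the number of states of $\mathcal M_{G_0}$ by one. Let $G_1$ extend $G_0$ by a chain of $K$ edges from $v^*$, all with letter $\gamma$ and with distinct outputs.

If the required path does not exist, then by Lemma 6 no admissible experiment reaches $v^*$. Then $\mathcal M_{G_1}$ is equivalent to $\mathcal M_{G_0}$, which has fewer than $K$ states. If the path exists, the whole chain can be traversed. Every machine equivalent to $\mathcal M_{G_1}$ then gives $K$ different outputs for $Y_\gamma$. It has at least $K$ states, and in particular it is not $\mathcal M_{G_0}$.

For the upper bound, scale all constants to integers. Two MM1Ts and two links together form a timed automaton of polynomial size with four clocks. Inequivalence is a reachability question for this automaton, which is in PSPACE [20]. □

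For learning, we assume a pseudorandom function family $F_\kappa:\{0,1\}^\ell\to\{0,1\}$ computable by circuits of depth $O(\log\ell)$. Pseudorandom means that no probabilistic polynomial-time algorithm with oracle access distinguishes $F_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage. Such families exist under the decisional Diffie–Hellman assumption [21].

Our reduction borrows the repetition of the input from Pitt and Warmuth [22], and the idea of disarming membership queries from Angluin and Kharitonov [23].

**Theorem 5.** *Under this assumption, no algorithm learns MM1Ts over two links with given costs in time polynomial in the sizes of the target, the costs and the counterexamples. This holds even if all timer values are 1 and hypotheses need not be minimal.*

**Proof.** By Barrington's theorem [24], $F_\kappa$ has a branching program of width 5 and polynomial length $L$. By padding, we may assume that $L$ is a multiple of $\ell$ that does not depend on $\kappa$, and that instruction $r$ reads the input bit with index $j\equiv r \pmod \ell$.

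We build a layered counter graph with $W=2^L$. A vertex records its layer and the state of the branching program. The letter of an edge records only its layer and, where there is a choice, one bit.

1. For $j=1,\dots,\ell$, the tester chooses a bit $z_j$, with weight $z_j\sum_{r\le L,\ r\equiv j \ (\mathrm{mod}\ \ell)}2^{r-1}$.
2. For $r=1,\dots,L$, the tester chooses a bit $y_r$, with weight $-y_r2^{r-1}$. The program executes instruction $r$ on $y_r$.
3. There follows an edge of weight $W-1$, and then an edge of weight 0 that outputs the verdict of the program. All other edges output $\mathit{void}$.

To keep the counter in $[0,W-1]$ before and after the edge of weight $W-1$, it must be 0 at the end of phase 2. Binary representations are unique, so this happens iff $y$ consists of $L/\ell$ copies of $z$. In that case all earlier counter values are in range as well.

By Lemma 6, each $z$ therefore has an admissible experiment $w_z$ of polynomial size that reaches the verdict. Every admissible experiment that reaches the verdict after choosing $z$ receives $F_\kappa(z)$. The inputs, their costs and all other parts of all outcomes are independent of $\kappa$.

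Suppose a polynomial-time learner exists. Given an oracle $F$, we simulate the learner up to its time bound, and reject if it has not stopped by then. We answer each membership query with at most one call to $F$, using $F(z)$ as the verdict.

For an equivalence query $\mathcal H$, we draw $\ell$ random strings $z$. For each, we compare the outcome of $w_z$ on $\mathcal H$ with the outcome prescribed by $F$, and we return any discrepancy as a counterexample. This takes polynomial time, since $w_z$ has polynomial duration and timer values are at least 1. If there is no discrepancy, we stop the simulation, draw one more $z$, and accept iff $\mathcal H$ is right on $w_z$.

If $F=F_\kappa$, all answers are legitimate, so some hypothesis passes the test within the time bound. A hypothesis that errs on more than a tenth of the $w_z$ passes with probability at most $(9/10)^\ell$. We thus accept with probability at least $9/10-o(1)$.

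If $F$ is random, the last $z$ has been queried before only with negligible probability. We then accept with probability at most $1/2+o(1)$. This contradicts pseudorandomness. □

*Remark.* If every input has a link of its own, Theorem 5 holds even when all costs are 1. Use inputs $(r,0)$ and $(r,1)$ for $r\le L$, and a start input that sets the timer to 1. A timeout or an unexpected input leads to the sink, so no input can be used twice before the verdict. In phase 1, the tester chooses $z_j$ by sending all inputs $(r,1-z_j)$ with $r\equiv j \pmod \ell$ in order. In phase 2, it sends $(1,y_1),\dots,(L,y_L)$. This again forces $y$ to consist of copies of $z$, and the rest of the proof is unchanged.

## 6. Conclusion & future work

MM1Ts can be learned efficiently without an arbitrarily fast tester. Under one rate limit, the effect of the past on what the tester can still do is captured by a single number. This gives polynomial-time learning of a smallest model, as well as polynomial-time equivalence checking and minimization. With two links, the limits can serve as memory for the machine under test, and all three problems become hard under standard assumptions.

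Our two-link constructions use costs that depend on the input. We do not know the complexity when each of two links has one fixed gap. We also do not know whether a polynomial-time learner can manage with $O(n)$ equivalence queries, as it can without a rate limit.

We have not implemented the algorithm. In practice equivalence queries are replaced by testing, and Example 1 shows that under a rate limit no bound on the number of states limits the length of the tests needed. The cycles found in Lemma 5 tell a tester how to gain slack, and they seem a natural starting point for test generation.
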